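# Elementary proofs of the unextendibility bounds on non-asymptotic quantum capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaur, Das, Wilde, and Winter proved two converse theorems for entanglement transmission assisted by $k$-extendible channels: a one-shot bound in terms of hypothesis testing, and a bound on adaptive protocols in terms of the max-relative entropy. We give self-contained proofs of both, with the same constants and no added assumptions. The required monogamy estimate follows by expanding one square, built from the operator that counts how many receivers agree with the sender in a fixed basis. The adaptive bound then follows by placing all $k$ copies of the receiver's memory in the reference system of the channel. We use no twirling, norm estimates for sums of projectors, Choi operators, or convex duality. The proofs apply to channels on finite-dimensional or separable Hilbert spaces.

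## I. Introduction

A basic question about a quantum channel $\mathcal N$ is how much entanglement a sender Alice and a receiver Bob can establish with finitely many uses of it. To bound this amount when forward classical communication is free, Kaur, Das, Wilde, and Winter [KDWW19, KDWW21] allowed the parties a larger class of free operations, the $k$-extendible channels. Their bounds involve the number

$$
f_k(M):=\frac1M+\frac1k-\frac1{Mk}.
$$

Suppose that a protocol produces a maximally entangled state of Schmidt rank $M$ with fidelity at least $1-\varepsilon$. If it uses $\mathcal N$ once and then applies a $k$-extendible channel, their main bound [KDWW21, Theorem 2] is

$$
-\log_2 f_k(M)\le E_k^\varepsilon(\mathcal N).
$$

If it interleaves $n$ uses of $\mathcal N$ with $k$-extendible channels, then [KDWW21, Theorem 3]

$$
-\log_2 f_k(M)\le nE_k^{\max}(\mathcal N)+\log_2\frac1{1-\varepsilon}.
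$$

The measures of unextendibility on the right are recalled in Section II.

In this paper, we simplify the two steps that carry the difficulty of these results.

The first step shows that a $k$-extendible state has fidelity at most $f_k(M)$ with the maximally entangled state. Our argument can be described as a lottery. Alice and $k$ copies of Bob measure in the computational basis, and a prize goes to a uniformly random Bob among those, if any, who match Alice's outcome. By symmetry, the first Bob wins with probability at most $1/k$. A one-line identity shows that his fidelity is at most $1+(k-1)/M$ times his winning probability. The product of these two numbers is $f_k(M)$.

The second step controls a channel use when Bob already holds a quantum memory. The definition of $E_k^{\max}(\mathcal N)$ allows a reference system only on Alice's side. We therefore move all $k$ copies of Bob's memory into that reference, apply the definition, and then give the $i$th copy of the memory back to the $i$th copy of the output.

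Section II fixes the definitions and proves the two routine facts that we need. Section III carries out the two steps above. Section IV deduces the converse theorems, and Section V closes with an open question.

*Note on related work.* The bounds are due to Kaur et al., and only the proofs are offered as new. For the first step, [KDWW21] twirls the state and quotes the characterization of extendible isotropic states by Johnson and Viola [JV13, Theorem III.8]. The estimate is also a form of the singlet monogamy of [KKR09]. The simplest direct proofs that we know work with the $k$ noncommuting maximally entangled projectors $\Phi_{AB_i}$, and are of two kinds.

- One computes $\|\Phi_{AB_i}\Phi_{AB_j}\|_\infty=1/M$ for $i\ne j$, and then passes from pairs to the whole family by a Gram-matrix estimate such as [TFKW13, Lemma 2]. Arguments of this kind appear in [SHPW25, Theorem 1] for privacy tests and in [CAS26, Theorem 3] for fractional extendibility.
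- One proves an operator inequality for the anticommutator of two of the projectors, and inserts it into the square of their sum [JKKSW24, Lemmas 2.6 and 3.4].

Those proofs are already short, but each needs a calculation for a pair of entangled projectors and then an argument to combine the pairs. Ours has one entangled projector, and all its other operators are diagonal. It uses only that the two halves of a maximally entangled state give equal and uniform outcomes in one basis. As a result, the privacy-test theorem of [SHPW25] follows by a single conjugation (Remark 1).

Weighting an outcome by the reciprocal of the number of events that contain it is a classical device, used in de Caen's bound on the probability of a union [dC97]. Our lottery is also a commuting instance of the pretty good measurement [HW94]. Certifying monogamy by squares is the method of [JKKSW24], although our certificate is different.

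For the second step, [KDWW21, Appendix B] follows [BW18]. It expresses the state and channel measures as cone programs, which requires exchanging the optimizations over inputs and free states. It then composes feasible points through the Choi operator and applies Hölder's inequality. Proposition 2 replaces all of this with a partial trace and an average. The strategy of comparing a protocol with a free state round by round goes back to Christandl and Müller-Hermes [CMH17], who used separable states.

## II. Preliminaries

### A. Extendible states and channels

Hilbert spaces are finite-dimensional or separable, and channels are completely positive, trace-preserving maps on trace-class operators. Identity operators and identity channels are suppressed. For two systems of finite dimension $M$, we write

$$
\Phi_{AB}:=\frac1M\sum_{x,y=1}^M|x\rangle\langle y|_A\otimes|x\rangle\langle y|_B .
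$$

The fidelity of a state $\omega$ with $\Phi$ is $\operatorname{Tr}\{\Phi\omega\}$. Throughout, $k$ is a positive integer.

**Definition 1** ([Wer89, DPS04]). A state $\sigma_{AB}$ is *$k$-extendible* if it is the $AB_1$ marginal of a state $\hat\sigma_{AB_1\cdots B_k}$ that is invariant under permutations of $B_1,\dots,B_k$. We call $\hat\sigma$ a *$k$-extension* and write $\sigma\in\operatorname{EXT}_k(A:B)$.

**Definition 2** ([KDWW21]). A channel $\mathcal K_{AB\to A'B'}$ is *$k$-extendible* if there is a channel $\hat{\mathcal K}_{AB_1\cdots B_k\to A'B'_1\cdots B'_k}$ such that

$$
\hat{\mathcal K}\circ\mathcal W^\pi=\mathcal W^\pi\circ\hat{\mathcal K}\quad\text{for all }\pi\in S_k,
\qquad
\operatorname{Tr}_{B'_2\cdots B'_k}\circ\,\hat{\mathcal K}=\mathcal K\circ\operatorname{Tr}_{B_2\cdots B_k}.
\tag{1}
$$

Here $\mathcal W^\pi$ permutes Bob's $k$ input or output systems according to $\pi$.

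For example, a channel acting only on Alice's system is $k$-extendible, since it serves as its own extension. The next fact is Theorem 1 of [KDWW21], and we include its proof.

**Lemma 1.** *If $\mathcal K$ and $\sigma$ are $k$-extendible, then so is $\mathcal K(\sigma)$.*

**Proof.** By the first condition in (1), the state $\hat{\mathcal K}(\hat\sigma)$ is permutation invariant. By the second, its $A'B'_1$ marginal is $\mathcal K(\sigma)$. ∎

### B. Divergences and measures of unextendibility

For states $\rho,\sigma$ and $\varepsilon\in[0,1]$, the hypothesis-testing divergence and the max-relative entropy are

$$
\begin{aligned}
D_h^\varepsilon(\rho\Vert\sigma)&:=-\log_2\inf\bigl\{\operatorname{Tr}\{\Lambda\sigma\}:\ 0\le\Lambda\le I,\ \operatorname{Tr}\{\Lambda\rho\}\ge1-\varepsilon\bigr\},\\
D_{\max}(\rho\Vert\sigma)&:=\inf\{\lambda:\ \rho\le2^\lambda\sigma\}.
\end{aligned}
$$

Neither increases when one channel is applied to both arguments. Indeed, the adjoint of a channel maps tests $0\le\Lambda\le I$ to tests, and a channel preserves operator inequalities.

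For either divergence $\mathbf D$, set

$$
\mathbf E_k(A;B)_\rho:=\inf_{\sigma\in\operatorname{EXT}_k(A:B)}\mathbf D(\rho\Vert\sigma),
\qquad
\mathbf E_k(\mathcal N):=\sup_{\psi_{RA}}\mathbf E_k(R;B)_{\mathcal N_{A\to B}(\psi)},
$$

where the supremum is over pure states with $R\simeq A$. We denote the two resulting measures by $E_k^\varepsilon$ and $E_k^{\max}$. A standard argument shows that mixed inputs and larger references give nothing more.

**Lemma 2.** *For either measure, every system $R'$, and every state $\rho_{R'A}$, we have $\mathbf E_k(R';B)_{\mathcal N(\rho)}\le\mathbf E_k(\mathcal N)$.*

**Proof.** Let $\psi_{RA}$ purify $\rho_A$, with $R\simeq A$. A purification of $\rho_{R'A}$ on a sufficiently large space also purifies $\rho_A$, so it is obtained from $\psi$ by an isometry on $R$. Hence $\rho=\mathcal L_{R\to R'}(\psi)$ for some channel $\mathcal L$. For every $\sigma\in\operatorname{EXT}_k(R:B)$, the state $\mathcal L(\sigma)$ is $k$-extendible, and therefore

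$$
\mathbf E_k(R';B)_{\mathcal N(\rho)}\le\mathbf D\bigl(\mathcal L(\mathcal N(\psi))\Vert\mathcal L(\sigma)\bigr)\le\mathbf D(\mathcal N(\psi)\Vert\sigma).
$$

Take the infimum over $\sigma$. ∎

## III. Two properties of $k$-extendible states

### A. Fidelity with a maximally entangled state

**Proposition 1.** *If $A$ and $B$ have dimension $M$ and $\sigma\in\operatorname{EXT}_k(A:B)$, then $\operatorname{Tr}\{\Phi_{AB}\sigma_{AB}\}\le f_k(M)$.*

**Proof.** On $AB_1\cdots B_k$, define the diagonal operators

$$
P_i:=\sum_{x=1}^M|x\rangle\langle x|_A\otimes|x\rangle\langle x|_{B_i},
\qquad
T:=\sum_{i=1}^kP_i,
\qquad
Q_i:=P_iT^{-1},
$$

with $T^{-1}$ set to zero on the kernel of $T$. Thus $T\ge0$ counts the Bobs who agree with Alice, and $Q_i$ is the measurement operator for Bob $i$ winning the lottery. Entry by entry, we have $Q_1T=TQ_1=P_1$, $Q_1TQ_1=Q_1$, and $\sum_iQ_i\le I$.

Write $\Phi:=\Phi_{AB_1}$ and $c:=1+(k-1)/M$. Clearly $P_1\Phi=\Phi P_1=\Phi$. Since $\Phi|x\rangle\langle x|_A\Phi=\Phi/M$ for every $x$, we also have $\Phi P_j\Phi=\Phi/M$ for $j\ne1$. Summing gives $\Phi T\Phi=c\Phi$. It follows that

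$$
0\le(cQ_1-\Phi)\,T\,(cQ_1-\Phi)=c^2Q_1-2c\Phi+c\Phi=c\,(cQ_1-\Phi).
\tag{2}
$$

Hence $\Phi\le cQ_1$. In a $k$-extension $\hat\sigma$ of $\sigma$, the $k$ numbers $\operatorname{Tr}\{Q_i\hat\sigma\}$ are equal and sum to at most one. Therefore

$$
\operatorname{Tr}\{\Phi_{AB}\sigma_{AB}\}\le c\operatorname{Tr}\{Q_1\hat\sigma\}\le\frac ck=f_k(M).\qquad∎
$$

The next two remarks are not needed for the converse theorems.

**Remark 1** (Privacy tests). A privacy test is a projector $\Pi=V(\Phi_{AB}\otimes I_{A'B'})V^\dagger$, where

$$
V=\sum_{x,y}|x\rangle\langle x|_A\otimes|y\rangle\langle y|_B\otimes U^{xy}_{A'B'}
$$

and each $U^{xy}$ is unitary. Acting on $AB_1A'B'_1$, the unitary $V$ commutes with the diagonal operator $Q_1$. Conjugating $\Phi\le cQ_1$ thus gives $\Pi\le cQ_1$. Hence $\operatorname{Tr}\{\Pi\sigma\}\le f_k(M)$ for all $\sigma\in\operatorname{EXT}_k(AA':BB')$, which is [SHPW25, Theorem 1].

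**Remark 2** (Sharpness). The same operators recover the known fact that $f_k(M)$ is attained. Let $|s\rangle$ be the sum of all computational basis vectors of $AB_1\cdots B_k$, and put $|v\rangle:=T|s\rangle$. The vector $|u\rangle:=P_1|s\rangle=Q_1|v\rangle$ lies in the range of $\Phi$, so

$$
\Phi|v\rangle=\Phi P_1T|s\rangle=\Phi T\Phi|u\rangle=cQ_1|v\rangle .
$$

Moreover, $|v\rangle$ is permutation invariant and is fixed by $\sum_iQ_i$. After normalization, it gives equality throughout the last display in the proof of Proposition 1.

### B. Effect of a single channel use

In the following statement, $A'$ and $B'$ are the memories of Alice and Bob.

**Proposition 2.** *Let $\mathcal N_{A\to B}$ be a channel and let $\mu>2^{E_k^{\max}(\mathcal N)}$ be a real number. For every $\sigma\in\operatorname{EXT}_k(A'A:B')$, there is a state $\sigma'\in\operatorname{EXT}_k(A':BB')$ such that*

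$$
\mathcal N_{A\to B}(\sigma_{A'AB'})\le\mu\,\sigma'_{A'BB'} .
$$

**Proof.** Take a $k$-extension $\hat\sigma_{A'AB'_1\cdots B'_k}$ and regard it as an input to $\mathcal N$ with reference system

$$
R':=A'B'_1\cdots B'_k .
$$

By Lemma 2, $\mathcal N(\hat\sigma)\le\mu\tau_{R'B}$ for some $\tau\in\operatorname{EXT}_k(R':B)$. Let $\hat\tau_{R'B_1\cdots B_k}$ be a $k$-extension of $\tau$. Then, for every $i$,

$$
\mathcal N_{A\to B_i}(\hat\sigma)\le\mu\,\hat\tau_{A'B'_1\cdots B'_kB_i}.
$$

Trace out the systems $B'_j$ with $j\ne i$, relabel $B_iB'_i$ as $BB'$, and average over $i$. The result is

$$
\mathcal N(\sigma)\le\mu\sigma',\qquad\sigma':=\frac1k\sum_{i=1}^k\hat\tau_{A'B_iB'_i}.
$$

The average of $\hat\tau$ over all permutations of the $k$ pairs $B_iB'_i$ is a $k$-extension of $\sigma'$. ∎

## IV. Non-asymptotic bounds on distillable entanglement and quantum capacity

Each protocol below ends in a state $\omega_{M_AM_B}$ of two $M$-dimensional systems, and is required to satisfy

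$$
\operatorname{Tr}\{\Phi_{M_AM_B}\,\omega_{M_AM_B}\}\ge1-\varepsilon .
\tag{3}
$$

### A. Protocols with a $k$-extendible post-processing

A $(1,M,\varepsilon)$ *distillation protocol* for $\rho_{AB}$ is a $k$-extendible channel $\mathcal K_{AB\to M_AM_B}$ such that $\omega=\mathcal K(\rho)$ satisfies (3).

A $(1,M,\varepsilon)$ *transmission protocol* for $\mathcal N_{A\to B}$ consists of an input state $\rho_{R'A}$ and a $(1,M,\varepsilon)$ distillation protocol for $\mathcal N(\rho_{R'A})$. This includes the codes of [KDWW21], whose input is obtained by encoding half of a maximally entangled state. Protocols for $n$ copies or $n$ parallel uses are covered by taking $\rho^{\otimes n}$ or $\mathcal N^{\otimes n}$.

**Theorem 1** ([KDWW21, Theorem 2]). *Let $k\ge1$ and $\varepsilon\in[0,1]$. Every $(1,M,\varepsilon)$ distillation protocol for $\rho_{AB}$ with a $k$-extendible post-processing satisfies*

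$$
-\log_2\left[\frac1M+\frac1k-\frac1{Mk}\right]\le E_k^\varepsilon(A;B)_\rho .
\tag{4}
$$

*Every $(1,M,\varepsilon)$ transmission protocol for $\mathcal N$ with a $k$-extendible post-processing satisfies*

$$
-\log_2\left[\frac1M+\frac1k-\frac1{Mk}\right]\le E_k^\varepsilon(\mathcal N).
\tag{5}
$$

**Proof.** Let $\mathcal K$ be the distillation protocol and put $\Lambda:=\mathcal K^\dagger(\Phi)$. Then $0\le\Lambda\le I$, and $\operatorname{Tr}\{\Lambda\rho\}\ge1-\varepsilon$ by (3). For every $\sigma\in\operatorname{EXT}_k(A:B)$,

$$
2^{-D_h^\varepsilon(\rho\Vert\sigma)}\le\operatorname{Tr}\{\Lambda\sigma\}=\operatorname{Tr}\{\Phi\,\mathcal K(\sigma)\}\le f_k(M).
$$

The first inequality holds because $\Lambda$ is an admissible test, and the second follows from Lemma 1 and Proposition 1. This proves (4). Applying (4) to $\mathcal N(\rho_{R'A})$ and then using Lemma 2 gives (5). ∎

### B. Protocols with interleaved $k$-extendible channels

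An $(n,M,\varepsilon)$ *adaptive protocol* starts from a state $\rho^{(0)}\in\operatorname{EXT}_k(A'A:B')$. In round $t=1,\dots,n$, Alice sends $A$ through $\mathcal N$, and the parties apply a channel $\mathcal K^{(t)}$ that is $k$-extendible with respect to Bob's systems:

$$
\rho^{(t)}:=\mathcal K^{(t)}\bigl(\mathcal N_{A\to B}(\rho^{(t-1)})\bigr).
$$

The input of $\mathcal K^{(t)}$ is divided as $A':BB'$. For $t<n$ its output is divided as $A'A:B'$, where the memories may change size from round to round. The final state $\omega=\rho^{(n)}$ is on $M_A:M_B$ and satisfies (3).

**Theorem 2** ([KDWW21, Theorem 3]). *Let $k,n\ge1$ and $\varepsilon\in[0,1]$. Every $(n,M,\varepsilon)$ adaptive protocol for $\mathcal N$ assisted by $k$-extendible channels satisfies*

$$
-\frac1n\log_2\left[\frac1M+\frac1k-\frac1{Mk}\right]\le E_k^{\max}(\mathcal N)+\frac1n\log_2\frac1{1-\varepsilon}.
\tag{6}
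$$

**Proof.** If $\varepsilon=1$ or $E_k^{\max}(\mathcal N)=\infty$, the right-hand side is infinite. Otherwise, fix $\mu>2^{E_k^{\max}(\mathcal N)}$. We claim that for each $t$ there is a $k$-extendible state $\sigma^{(t)}$ with $\rho^{(t)}\le\mu^t\sigma^{(t)}$.

For $t=0$, take $\sigma^{(0)}:=\rho^{(0)}$. Given $\sigma^{(t-1)}$, Proposition 2 supplies a $k$-extendible state $\sigma'$ with $\mathcal N(\sigma^{(t-1)})\le\mu\sigma'$. Channels preserve operator inequalities, so

$$
\rho^{(t)}\le\mu^{t-1}\,\mathcal K^{(t)}\bigl(\mathcal N(\sigma^{(t-1)})\bigr)\le\mu^t\,\mathcal K^{(t)}(\sigma').
$$

By Lemma 1, the state $\sigma^{(t)}:=\mathcal K^{(t)}(\sigma')$ is $k$-extendible, which proves the claim.

Now (3) and Proposition 1 give

$$
1-\varepsilon\le\operatorname{Tr}\{\Phi\rho^{(n)}\}\le\mu^n\operatorname{Tr}\{\Phi\sigma^{(n)}\}\le\mu^nf_k(M).
$$

Letting $\mu$ decrease to $2^{E_k^{\max}(\mathcal N)}$ and taking logarithms yields (6). ∎

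## V. Conclusions

We have derived both converse theorems of Kaur et al. from the identity (2) and a choice of reference system. The only outside facts used are the basic properties of channels and purifications. Because no optimizations are exchanged, the adaptive bound needs no separate treatment for infinite-dimensional channels or memories.

It would be interesting to know whether an identity like (2) gives the fidelity bound for fractionally extendible states [CAS26]. In that setting the receivers decode from overlapping sets of systems. Their outcomes need not be jointly measurable, so the diagonal counting operator used here is not directly available.

## References

[BW18] M. Berta and M. M. Wilde. Amortization does not enhance the max-Rains information of a quantum channel. *New Journal of Physics* 20, 053044 (2018). arXiv:1709.04907.

[CAS26] C. Castro-Landolt, R. G. Ahmed, and G. Smith. Optimal fidelity over zero-capacity erasure channels. arXiv:2611.30902 (2026).

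[CMH17] M. Christandl and A. Müller-Hermes. Relative entropy bounds on quantum, private and repeater capacities. *Communications in Mathematical Physics* 353, 821–852 (2017). arXiv:1604.03448.

[dC97] D. de Caen. A lower bound on the probability of a union. *Discrete Mathematics* 169, 217–220 (1997).

[DPS04] A. C. Doherty, P. A. Parrilo, and F. M. Spedalieri. Complete family of separability criteria. *Physical Review A* 69, 022308 (2004).

[HW94] P. Hausladen and W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *Journal of Modern Optics* 41, 2385–2390 (1994).

[JKKSW24] Z. Jorquera, A. Kolla, S. Kordonowy, J. S. Sandhu, and S. Wayland. Monogamy of entanglement bounds and improved approximation algorithms for qudit Hamiltonians. arXiv:2410.15544 (2024).

[JV13] P. D. Johnson and L. Viola. Compatible quantum correlations: Extension problems for Werner and isotropic states. *Physical Review A* 88, 032323 (2013). arXiv:1305.1342.

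[KDWW19] E. Kaur, S. Das, M. M. Wilde, and A. Winter. Extendibility limits the performance of quantum processors. *Physical Review Letters* 123, 070502 (2019). arXiv:2108.03137.

[KDWW21] E. Kaur, S. Das, M. M. Wilde, and A. Winter. Resource theory of unextendibility and non-asymptotic quantum capacity. *Physical Review A* 104, 022401 (2021). arXiv:1803.10710.

[KKR09] A. Kay, D. Kaszlikowski, and R. Ramanathan. Optimal cloning and singlet monogamy. *Physical Review Letters* 103, 050501 (2009). arXiv:0901.3626.

[SHPW25] V. Singh, K. Horodecki, A. Philip, and M. M. Wilde. Limiting one-way distillable secret key via privacy testing of extendible states. arXiv:2511.04438 (2025).

[TFKW13] M. Tomamichel, S. Fehr, J. Kaniewski, and S. Wehner. A monogamy-of-entanglement game with applications to device-independent quantum cryptography. *New Journal of Physics* 15, 103002 (2013).

[Wer89] R. F. Werner. An application of Bell's inequalities to a quantum state extension problem. *Letters in Mathematical Physics* 17, 359–363 (1989).
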